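# Topology-Independent Communication for the Network Lasso: Lower Bounds and a Sketching Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RandomEdge method of Lin, Kuang, Alacaoglu and Friedlander uses two expected vector messages per iteration, and its sublinear rate depends on the graph only through the number of edges. This paper asks whether topology independence survives when the *total* number of messages is minimized. We study one proximal step for the network lasso, at inverse-polynomial accuracy, on $n$ nodes with blocks of dimension $d\ge n$. Consider all randomized methods whose messages are linear combinations of locally held vectors, with coefficients computed from inner products. They need $\Theta(n)$ messages on a star, $\Omega(n^{4/3})$ on a path, $\Theta(n^{3/2})$ on a grid, and $\Theta(n^2)$ on a cycle. On every Hamiltonian graph, they beat central collection of the data by at most a logarithmic factor. The cycle bound persists if the nodes may sketch their data with $n/40$ shared vectors. With $144n$ shared Gaussian vectors, however, $O(n\log^2 n\,\log^2(n/\varepsilon))$ messages suffice on every connected graph. This is optimal up to logarithms, and it includes all scalar traffic when $d\ge n^2$.

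**Keywords:** decentralized optimization, network lasso, message complexity, lower bounds, sketching

## 1 Introduction

The network lasso fits one model at each node of a graph and penalizes the distance between neighboring models (Hallac et al., 2015). When a few institutions train large models together, the main expense is the number of model-sized vectors sent over links.

Lin et al. (2025) reduce this number to two per iteration, in expectation. Their convergence bounds depend only on the number of edges, so a star and a path receive the same guarantee. The bounds are polynomial in the inverse accuracy, unless one settles for a neighborhood of the solution. The natural goal is a method that converges linearly and uses a nearly linear number of messages on every topology.

We show that no method built from the usual vector operations reaches this goal. We then reach it by adding a random sketch of the data, and we determine the necessary sketch size up to a constant factor.

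Let $(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge4$ nodes, $m$ edges and public weights $c_e\ge0$. Node $i$ holds $y_i\in\mathbb R^d$ and must output its block of
$$
x^*=\operatorname*{argmin}_{x\in\mathbb R^{nd}}\Big\{H(x):=\tfrac12\|x-y\|^2+G(x)\Big\},\qquad G(x):=\sum_{e=\{i,j\}\in\mathcal E}c_e\|x_i-x_j\|. \tag{1.1}
$$
Unmarked norms are Euclidean. After a common rescaling, we assume $\|y\|\le1$ and $c_e\le1$.

### 1.1 The Cost of One Proximal Step

The solution of (1.1) is $\operatorname{prox}_G(y)$, the operation that Lin et al. identify as the coordination bottleneck. Problem (1.1) is also an instance of their strongly convex setting, with condition number one. Lower bounds for it therefore apply to that setting, and upper bounds extend to general smooth losses through proximal gradient methods.

RandomEdge reaches distance $\varepsilon$ from $x^*$ with $O(m^2/\varepsilon^2)$ messages. Alternatively, one node can collect the data and return the exact answer with $2W$ messages, where
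$$
W:=\min_{v\in\mathcal V}\sum_{i\in\mathcal V}\operatorname{dist}(v,i).
$$
On a path or a cycle, $W=\Theta(n^2)$. Distance alone does not force this cost, because an exact average takes only $2(n-1)$ messages on any connected graph.

### 1.2 Contributions and Roadmap

*Communication model* (Section 2). We define linear-message protocols, which include RandomEdge and ADMM. They have arbitrary schedules, unlimited computation and free scalar communication. They may also use a given number of shared sketching vectors, called probes.

*Lower bounds* (Section 3). With few probes, the optimal cost depends polynomially on the topology (Theorems 3.4 and 3.6). In particular, a path is harder than a star. The hard instances encode the determinant of a random orthogonal matrix.

*A topology-independent method* (Sections 4–6). SketchProx uses $O(n)$ probes and $\tilde O(n)$ messages on every graph (Theorem 6.1). For smooth, strongly convex losses with condition number $\kappa$, it gives a total of $\tilde O(n\sqrt\kappa)$ messages (Corollary 6.2).

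**Table 1.** Optimal number of messages for (1.1), in the worst case over weights and data, for large $n$, $d\ge n^2$ and $\varepsilon=10^{-8}n^{-4}$.

| Graph | Edges | No probes | $144n$ probes |
|---|---|---|---|
| Star | $n-1$ | $\Theta(n)$ | $\Theta(n)$ |
| Path | $n-1$ | $\Omega(n^{4/3})$ | $\tilde\Theta(n)$ |
| Square grid, even side | $<2n$ | $\Theta(n^{3/2})$ | $\tilde\Theta(n)$ |
| Cycle | $n$ | $\Theta(n^2)$ | $\tilde\Theta(n)$ |
| Any Hamiltonian graph | $m$ | $\tilde\Theta(W)$ | $\tilde\Theta(n)$ |

### 1.3 Related Work

Vaidyan et al. (2026) extend the guarantees of Lin et al. to the last iterate for smooth convex losses. The rates remain sublinear. ADMM (Hallac et al., 2015) sends $\Theta(m)$ messages per iteration and needs $\Omega(n)$ iterations to cross a path or cycle.

Standard communication lower bounds place a difficult chain in the local functions or constraints (Arjevani and Shamir, 2015; Scaman et al., 2017; Colin et al., 2026; Yarmoshik et al., 2026). Sadiev et al. (2021) treat quadratic graph penalties, and Woodworth and Srebro (2016) treat proximal oracles for general finite sums. In (1.1) the regularizer is public, and a node's entire input is one vector. We use the conditional rotation invariance that underlies matrix-vector query bounds (Simchowitz et al., 2018; Braverman et al., 2020).

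Our algorithm draws on several known ideas. Sums of norms can be minimized through reweighted Laplacian systems (Chin et al., 2013). An approximate objective can serve as a preconditioner (Shamir et al., 2014; Pilanci and Wainwright, 2016), and we analyze this by relative smoothness (Bauschke et al., 2017; Lu et al., 2018). The new step is that one sketch of the data preconditions the problem of finding the edge weights, uniformly over all weights.

Distributed Laplacian solvers are usually analyzed in rounds (Forster et al., 2021; Anagnostides et al., 2021). To count messages, we combine random terminal sets (Durfee et al., 2019) with sparse covers (Awerbuch and Peleg, 1990).

## 2 Linear-Message Protocols

### 2.1 Communication Model

**Definition 2.1 (Linear-Message Protocol).** Node $i$ keeps a list of vectors, initially containing only $y_i$. A public *board* contains a random seed and, at no cost, the inner product of every two vectors held by the same node. At each step the protocol chooses one of the following actions, including its coefficients, as a measurable function of the board.

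1. *Message.* A node sends a linear combination of its list to a neighbor, who stores it.
2. *Probe.* A vector in $\mathbb R^d$, computed from the board, is added to every list.
3. *Stop.* Each node $i$ outputs a linear combination $\hat x_i$ of its list.

The protocol may depend on the graph and weights. It is *$\varepsilon$-accurate* if $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$ on every instance. Its *cost* is the expected number of messages, in the worst case over weights and data.

The proximal map of $c_e\|x_i-x_j\|$ combines its two arguments with coefficients determined by their distance. Hence RandomEdge, ADMM, proximal averaging and accelerated primal-dual methods, started at zero, are protocols without probes. Line searches, token passing and coordinators are also allowed. Coordinatewise operations such as quantization are not.

Free scalars only strengthen the lower bounds. Our upper bound accounts for them explicitly.

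### 2.2 Preliminaries

**Proposition 2.2 (Baselines).** Problem (1.1) can be solved exactly with $2W$ messages and no probes. If $\varepsilon<1/(2n)$, every $\varepsilon$-accurate protocol with at most $d/8$ probes costs at least $(n-1)/2$.

*Proof.* By rotation invariance, the blocks of $x^*$ are linear combinations of the $y_i$, with coefficients determined by their Gram matrix. Central collection is therefore a valid protocol.

For the lower bound, set all weights to one. Let $y_1$ be a uniform unit vector, and let the other data vanish. Then $x_i^*=y_1/n$, as certified by routing $y-x^*$ on a spanning tree with flows of norm at most one.

The board depends on $y_1$ only through its inner products with the probes. By rotation invariance, the projection of $y_1$ onto their span has mean squared norm at most $1/8$. So with probability at least $5/6$, $y_1$ is at distance at least $1/2$ from that span. On this event, an accurate output requires every other node to receive a message. Both events occur together with probability at least $1/2$. ∎

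We use the following *ball-growing step* twice. Given $U\subseteq\mathcal V$, a center $z\in U$ and an integer $\ell\ge1$, take the least integer $j\ge0$ such that
$$
|U\cap\operatorname{Ball}(z,(j+1)\ell)|\le2\,|U\cap\operatorname{Ball}(z,j\ell)|. \tag{2.1}
$$
Then $j\le\log_2n$. We call the two sets in (2.1) the *outer* and *inner* sets.

## 3 Lower Bounds

Throughout this section, $\varepsilon\le10^{-8}n^{-4}$ and $k\ge4$ is even. We describe instances with $\|y\|\le4\sqrt n$ and weights at most $2$, and divide both by $4\sqrt n$ at the end.

### 3.1 Core Technical Lemmas

#### 3.1.1 The taut string

Let nodes $1,\dots,N$ form a cycle or a path, with edge $i$ joining nodes $i$ and $i+1$. Give each of these edges the weight $c$ and a *center* $a_i\in\mathbb R^d$, and set $y_i=a_i-a_{i-1}$. All other weights and data are zero. A *string* assigns a vector $z_i$ to each of these edges. On a cycle, indices are taken modulo $N$. On a path, $a_0=a_N=z_0=z_N=0$.

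The following is the vector form of the classical taut-string duality (Mammen and van de Geer, 1997).

**Lemma 3.1 (Taut String).**
$$
\|x^*\|^2=\min\Big\{\sum_{i=1}^N\|z_i-z_{i-1}\|^2:\ \|z_e-a_e\|\le c\text{ for every edge }e\Big\}.
$$

*Proof.* The function $G$ is the support function of $\{(p_i-p_{i-1})_i:\|p_e\|\le c\}$. By Moreau's identity, $\|x^*\|$ is the distance from $y$ to this set. Substitute $z_e=a_e-p_e$. ∎

Our nonzero centers have a common norm $R\in[\sqrt2,2]$, and we take $c^2=R^2-2\tau$ with $0<\tau\le1/2$. The constraint at a nonzero center becomes
$$
\langle a_e,z_e\rangle\ge\tau+\tfrac12\|z_e\|^2. \tag{3.1}
$$
The constraint at a zero center holds whenever $\|z_e\|\le1$.

#### 3.1.2 Encoding a determinant

Let $O$ be a Haar-distributed $k\times k$ orthogonal matrix, and put $\theta=1/(10k)$. Let $p$ run through the list
$$
\theta e_1+e_2,\quad\theta e_1-e_2,\quad\dots,\quad\theta e_1+e_k,\quad\theta e_1-e_k.
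$$
Define $q_1,\dots,q_{4k-4}\in\mathbb R^{2k}$ by listing first the vectors $(p,p)$ and then the vectors $-(p,Op)$. All have norm $R=\sqrt{2+2\theta^2}$.

The determinant of $O$ decides whether these points can be separated from the origin.

**Lemma 3.2 (Determinant Gadget).** Let $C_0=250000$. With probability at least $9/10$, one of the following holds.

(a) $\det O=1$, and some $\xi$ with $\|\xi\|^2\le C_0k^3$ satisfies $\langle\xi,q_j\rangle=1$ for all $j$.

(b) $\det O=-1$, and some convex weights $\lambda_j$ satisfy $\sum_j\lambda_jq_j=0$ and $\|\sum_{j\le l}\lambda_jq_j\|^2\le8/k$ for all $l$.

*Proof.* We condition on each sign of the determinant.

*Step 1: Determinant $1$.* The eigenvalues are $e^{\pm i\phi_j}$, with $k/2$ angles $\phi_j\in[0,\pi]$. These angles have intensity
$$
\frac1\pi\Big(1+2\sum_{l=1}^{k/2-1}\cos^2l\phi\Big)\le\frac k\pi
$$
(Meckes, 2019, Section 3.2). Thus they all exceed $\phi_0=\pi/(20k)$, except with probability $1/20$. Conjugation invariance and $|1-e^{i\phi}|\ge2\phi/\pi$ give
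$$
\mathbb E\Big[\|(I-O^\top)^{-1}e_1\|^2\,;\ \min_j\phi_j>\phi_0\Big]\le\frac2k\int_{\phi_0}^\pi\frac{\pi^2}{4\phi^2}\,\frac k\pi\,d\phi\le10k.
$$
By Markov's inequality, $u=2(I-O^\top)^{-1}e_1$ satisfies $\|u\|^2\le800k$ with probability at least $9/10$.

Set $\xi=(e_1-u,u)/\theta$. Since $(e_1-u)+u=e_1$ and $(e_1-u)+O^\top u=-e_1$, all the inner products equal one. Also $\|\xi\|^2\le(2+2400k)/\theta^2\le C_0k^3$.

*Step 2: Determinant $-1$.* Because $k$ is even, $O$ has the eigenvalue $1$. A uniformly chosen unit fixed vector $v$ is uniform on the sphere, by conjugation invariance. The density of $v_1$ is at most $\sqrt k/2$, so $|v_1|\ge\theta\sqrt k$ with probability at least $9/10$. On this event, $w=\theta v/v_1$ satisfies
$$
Ow=w,\qquad w_1=\theta,\qquad\|w\|\le k^{-1/2},\qquad\|w\|_1\le1.
$$
Give $\theta e_1\pm e_i$ the weight $\max\{\pm w_i,0\}+\sigma$, where $\sigma\in[0,1/k]$ makes the weights sum to one. The weighted sum is $w$. Every partial sum is bounded coordinatewise by $|w|$, apart from an excess of at most $1/k$ in one coordinate. Its norm is therefore at most $2/\sqrt k$.

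Use half of these weights on each half of the list $(q_j)$. The total is $\frac12(w,w)-\frac12(w,Ow)=0$, and every partial sum has norm at most $2\sqrt{2/k}$. ∎

#### 3.1.3 Messages across a cut

Write vectors of $\mathbb R^d$ as $\omega=(\omega',\omega'',\omega''')$ with $\omega',\omega''\in\mathbb R^k$. Put $J(v)=(v,Ov,0)$.

**Lemma 3.3 (Cut Bound).** Consider an instance that depends on $O$, and a set $S\subseteq\mathcal V$. Suppose that:

1. The weights and the data in $S$ do not depend on $O$.
2. Outside $S$, $y_i=J(v_i)+(0,0,\omega_i''')$, where $v_i$ and $\omega_i'''$ do not depend on $O$.
3. For some fixed $t$, we have $(t-\|x^*\|)\det O>\varepsilon$ with probability at least $9/10$.

Then every $\varepsilon$-accurate protocol with at most $k/2$ probes sends at least $k/20$ messages between $S$ and its complement, in expectation over $O$ and the seed.

*Proof.* *Step 1: Queries hide the determinant.* Consider an algorithm that makes at most $k-1$ adaptive queries of the form $Ov$ or $O^\top u$. The answers fix $O$ on a subspace $V$ of dimension at most $k-1$. Conditional on them, the restriction $V^\perp\to(OV)^\perp$ is a uniformly random isometry. This follows by induction: conditioning a uniform isometry on one image or preimage leaves it uniform on the orthogonal complements.

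Composing with a reflection of $(OV)^\perp$ preserves this conditional law and reverses the determinant. Hence every guess of $\det O$ is correct with probability exactly $1/2$.

*Step 2: Simulate the protocol.* Call a vector $\omega$ *resolved* if the simulator knows both $\omega$ and $O^\top\omega''$. The simulator maintains two invariants. It knows every vector held in $S$. It represents every vector held outside $S$ as $J(v)+\omega$, with $v$ known and $\omega$ resolved.

These invariants hold initially. They determine the board, because
$$
\langle J(v),J(\bar v)\rangle=2\langle v,\bar v\rangle,\qquad\langle J(v),\omega\rangle=\langle v,\omega'+O^\top\omega''\rangle.
$$
A message within either side preserves them by linearity. A probe or a message leaving $S$ is known, and one query resolves it. A message entering $S$ becomes known after one query $Ov$.

*Step 3: Compare success probabilities.* Abort just before crossing message number $k/2$. The simulation then makes at most $k-1$ queries. If the protocol finishes, the board determines $\|\hat x\|$, and we guess $\det O=\operatorname{sign}(t-\|\hat x\|)$. By Step 1,
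$$
\tfrac12\ge\tfrac9{10}\cdot\tfrac23-\Pr[\text{abort}].
$$
So at least $k/2$ messages cross the cut with probability at least $1/10$. ∎

### 3.2 Graphs with a Long Cycle

**Theorem 3.4 (Cycle Bound).** Let $d\ge2k$. Suppose that a cycle of the graph contains disjoint node sets $A$ and $B$, each of size at least $4k$. Every $\varepsilon$-accurate protocol with at most $k/2$ probes costs at least
$$
k\operatorname{dist}(A,B)/20,
$$
where distance is measured in the whole graph. The hard instances have equal weights on the cycle and zero weights elsewhere.

*Proof.* *Step 1: Place the gadget.* Walk around the cycle until $2k-1$ nodes of one set have been met, and call that set $A$. The remaining arc contains $2k-1$ nodes of $B$.

Start with center zero, and change the center only at these selected nodes. At the nodes of $A$, pass through $q_1,\dots,q_{2k-2},0$. At the nodes of $B$, pass through $q_{2k-1},\dots,q_{4k-4},0$. Take $\tau=1/(2C_0k^3)$.

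*Step 2: Separate the two cases.* In case (a) of Lemma 3.2, the constant string $z=2\tau\xi$ satisfies $\langle q_j,z\rangle=2\tau$ and $\|z\|^2\le2\tau$. It is feasible by (3.1), so $x^*=0$.

In case (b), let $z$ be the optimal string, and let $e(j)$ be an edge with center $q_j$. Then
$$
\tau\le\sum_j\lambda_j\langle q_j,z_{e(j)}\rangle=\sum_j\lambda_j\langle q_j,z_{e(j)}-z_{e(1)}\rangle\le2\sqrt n\,\|x^*\|.
$$
After rescaling, $\|x^*\|\ge\tau/(8n)>2\varepsilon$.

*Step 3: Sum over cuts.* Lemma 3.3 applies to $S_l=\{v:\operatorname{dist}(v,A)<l\}$ for each $l=1,\dots,\operatorname{dist}(A,B)$. No edge crosses two of these cuts, so their expected message counts add. ∎

On the $n$-cycle, take two opposite arcs, and let $k$ be the largest even integer at most $n/16$. For $d\ge n\ge160$, this gives $\Omega(n^2)$ messages even with $n/40$ probes. A square grid with even side is Hamiltonian, and its left and right thirds give $\Omega(n^{3/2})$. Both bounds match central collection.

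**Corollary 3.5 (Hamiltonian Graphs).** If the graph is Hamiltonian and $d\ge n$, the optimal cost without probes lies between $\Omega(W/\log n)$ and $2W$.

*Proof.* Let $\Psi$ be the maximum of $\min\{|A|,|B|\}\operatorname{dist}(A,B)$ over disjoint nonempty sets. If both maximizing sets have at least $16$ nodes, Theorem 3.4 gives cost $\Omega(\Psi)$. Otherwise $\Psi\le16n$, and Proposition 2.2 gives the same conclusion. It remains to show that $W=O(\Psi\log n)$.

Put $\ell=\lceil8\Psi/n\rceil$. Starting from $U=\mathcal V$, repeat (2.1) and delete the outer set each time. The inner sets contain at least $n/2$ nodes in total and are more than $\ell$ apart. If each had fewer than $n/4$ nodes, we could group them into two sets of size at least $n/8$. This contradicts the definition of $\Psi$.

Hence some set of at least $n/4$ nodes lies within distance $\ell\log_2n$ of one node. By the definition of $\Psi$, at most $4\Psi/j$ nodes are at distance at least $j$ from this set. Since $\Psi\ge\lfloor n/2\rfloor$,
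$$
W\le n\ell\log_2n+\sum_{j=1}^n4\Psi/j=O(\Psi\log n).\qquad∎
$$

### 3.3 Paths

On a path the string is pinned at both ends, so a constant displacement is no longer free. In the middle of the path it is still cheap enough to support many small gadgets.

**Theorem 3.6 (Path Bound).** On the $n$-node path with $d\ge n$, every $\varepsilon$-accurate protocol without probes costs $\Omega(n^{4/3})$. This holds even with equal weights.

*Proof.* *Step 1: Place independent gadgets.* We may assume that $n$ is large. Let $k=\Theta(n^{1/3})$ be the largest even integer with $9C_0k^3/n\le1/80$. Choose $\lfloor n/(16k)\rfloor$ disjoint windows of $5k$ consecutive edges in the middle third. Give each window an independent matrix $O$ and its own $2k$ coordinates.

Within a window, the centers are $q_1,\dots,q_{2k-2}$, then $k$ zeros, then $q_{2k-1},\dots,q_{4k-4}$. All other centers are zero. Take $\tau=10^{-4}n^{-3}$.

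*Step 2: Decouple the windows.* For a window $w$, let $E_w$ be the least energy $\sum_i\|z_i-z_{i-1}\|^2$ of a string that satisfies $\langle a_e,z_e\rangle\ge1$ at the nonzero centers of $w$. A minimizer uses only the coordinates of $w$. Let $\bar z$ be the sum of these minimizers. Its energy is $E=\sum_wE_w$.

The competitor $z_e=a_e/R^2$ shows that $E\le2n$, and hence $\|\bar z_e\|^2\le nE\le2n^2$. By (3.1), the string $\tau(1+4n^2\tau)\bar z$ is feasible. Conversely, every feasible string has $\langle a_e,z_e\rangle\ge\tau$ at all nonzero centers. Thus
$$
\tau\sqrt E\le\|x^*\|\le\tau(1+4n^2\tau)\sqrt E\le\tau\sqrt E+\frac{\tau}{1500\sqrt n}. \tag{3.2}
$$

*Step 3: Separate the two cases.* Fix a window $w$. In case (a) of Lemma 3.2, the string $z_e=\min\{1,3e/n,3(n-e)/n\}\,\xi$ gives
$$
E_w\le9\|\xi\|^2/n\le1/80.
$$
In case (b), assign the weights $\lambda_j$ to their edges, and let $s_e=\sum_{f\le e}\lambda_fa_f$. These partial sums vanish outside the window, so $\sum_e\|s_e\|^2\le40$. For the minimizing string, summation by parts gives
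$$
1\le\sum_e\lambda_e\langle a_e,z_e\rangle=\sum_e\langle s_e,z_e-z_{e+1}\rangle\le\sqrt{40E_w}.
$$
Hence $E_w\ge1/40$.

*Step 4: Sum over cuts.* Condition on the matrices of all other windows. The values of $\sqrt E$ in the two cases are separated by a fixed interval of length at least $1/(300\sqrt n)$. By (3.2), the rescaled values of $\|x^*\|$ are separated by at least $\tau/(1600n)>2\varepsilon$.

After reordering coordinates, Lemma 3.3 applies to each of the $k$ middle edges of $w$, with $S$ the set of nodes on its left. Over all windows there are $\Omega(n)$ such edges, and each carries at least $k/20$ messages in expectation. ∎

## 4 The SketchProx Method

We now show that $O(n)$ probes remove these barriers. The method searches for edge resistances that turn (1.1) into a linear system.

### 4.1 Resistance Formulation

Let $Y\in\mathbb R^{n\times d}$ have rows $y_i$, and let $K=YY^\top$. We identify block vectors with such matrices, under the Frobenius norm. For resistances $r\in(0,\infty)^m$, let $L_r$ be the Laplacian with edge weights $1/r_e$. Define
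$$
\Phi(r):=\min_x\Big\{\tfrac12\|x-y\|^2+\sum_{e=\{i,j\}}\Big(\frac{\|x_i-x_j\|^2}{2r_e}+\frac{c_e^2r_e}2\Big)\Big\}.
$$
The minimizer is $x(r)=(I+L_r)^{-1}Y$, and
$$
\partial_e\Phi(r)=\frac{c_e^2}2-\frac{\|x_i(r)-x_j(r)\|^2}{2r_e^2}. \tag{4.1}
$$

**Lemma 4.1 (Bounded Resistances).** For every $r$, $H(x(r))\le\Phi(r)$. If $0<\rho\le1$ and $\mathcal R=[\rho,1/\rho]^m$, then $\min_{\mathcal R}\Phi\le H(x^*)+m\rho$.

*Proof.* The first claim is the AM-GM inequality. For the second, let $l_e=\|x_i^*-x_j^*\|$. Since $\|x^*\|\le1$, we have $l_e\le\sqrt2$. Clip $l_e/c_e$ to $[\rho,1/\rho]$, taking $1/\rho$ if $c_e=0$. With this resistance, the edge term at $x^*$ is at most $c_el_e+\frac\rho2\max\{c_e^2,l_e^2\}\le c_el_e+\rho$. ∎

For a positive semidefinite matrix $A$, put
$$
\varphi_A(r):=\tfrac12\operatorname{tr}\big(A\,(I-(I+L_r)^{-1})\big).
$$
Then $\Phi(r)=\varphi_K(r)+\frac12\sum_ec_e^2r_e$. The next lemma explains why a coarse estimate of $K$ suffices at every target accuracy.

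**Lemma 4.2 (Global Preconditioning).** If $K\preceq\hat K\preceq2K$ and $h=\varphi_{\hat K}$, then $h$, $h-\Phi$ and $\Phi-\frac12h$ are convex.

*Proof.* For $a\in\mathbb R^n$,
$$
\varphi_{aa^\top}(r)=\min_{u\in\mathbb R^n}\Big\{\tfrac12\|u-a\|^2+\sum_{e=\{i,j\}}\frac{(u_i-u_j)^2}{2r_e}\Big\}.
$$
The expression in braces is jointly convex in $(u,r)$, so its partial minimum is convex. By linearity in $A$, the function $\varphi_A$ is convex for every $A\succeq0$. Apply this to $\hat K$, $\hat K-K$ and $K-\frac12\hat K$. ∎

### 4.2 Algorithm Design

Write $D_h(r,r')=h(r)-h(r')-\langle\nabla h(r'),r-r'\rangle$.

> **Algorithm 1: SketchProx**
>
> **Data:** accuracy $\varepsilon\in(0,1)$; $\rho=\varepsilon^2/(4m+12)$; $\eta=\rho^4/(2n)$; $T=\lceil\log_2(2/\rho^2)\rceil$.
>
> 1. Draw $144n$ independent standard Gaussian probes, the columns of $\Gamma$. Set $\hat K=(Y\Gamma)(Y\Gamma)^\top/(100n)$, $h=\varphi_{\hat K}$ and $r^{(0)}=\mathbf 1$.
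> 2. For $t=0,\dots,T-1$:
>    - Compute $\tilde x$ with $\|\tilde x-x(r^{(t)})\|\le\eta$.
>    - Evaluate (4.1) with $\tilde x$ in place of $x(r^{(t)})$, and call the result $g^{(t)}$.
>    - Let $r^{(t+1)}$ be the least-norm minimizer of $\langle g^{(t)},r\rangle+D_h(r,r^{(t)})$ over $\mathcal R$.
> 3. Output $\hat x$ with $\|\hat x-x(r^{(T)})\|\le\eta$.

The matrix $Y\Gamma$ is on the board, so the resistance update needs no vector messages. They are needed only for the linear solves and the edge lengths.

## 5 Communication Analysis

We first apply short-range matrices cheaply. We then write the inverse of $I+L_r$ in terms of such matrices, on successively sparser sets of nodes.

**Lemma 5.1 (Short-Range Operations).** Suppose that each node of $U\subseteq\mathcal V$ holds one vector. Let $A\in\mathbb R^{U\times U}$ be public, with $A_{uv}=0$ whenever $\operatorname{dist}(u,v)>\ell$. With $O(|U|\,\ell\log n)$ messages, the nodes can apply $A$ to their vectors. They can also post the distance between the vectors of every pair at most $\ell$ hops apart.

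*Proof.* Repeat (2.1), recording the outer set as a cluster and deleting only the inner set. The clusters have total size at most $2|U|$ and radius at most $\ell(1+\log_2n)$. Two nodes at most $\ell$ apart share the cluster recorded when the first of them is deleted. Assign each such ordered pair to one common cluster.

Members send their vectors to the center along shortest paths. The center posts the required distances and returns to each member its assigned part of the matrix product. ∎

**Proposition 5.2 (Linear Solve).** For any public resistances $r$ and any $\eta\in(0,1)$, the nodes can compute $x(r)$ to distance $\eta$ with $O(n\log^2n\,\log(n/\eta))$ messages and no probes.

*Proof.* *Step 1: Eliminate nodes.* Put $M=I+L_r$. Consider the walk that moves from $u$ to a neighbor $v$ with probability $1/(r_{uv}M_{uu})$ and dies with probability $1/M_{uu}$.

For $U\subseteq\mathcal V$ with complement $F$, let $Q^U$ be $M_{FF}^{-1}$ padded with zeros. Let $P^U\in\mathbb R^{\mathcal V\times U}$ equal the identity on the rows in $U$, and $-M_{FF}^{-1}M_{FU}$ on the other rows. Block inversion gives
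$$
M^{-1}=Q^U+P^U(M^{-1})_{UU}(P^U)^\top. \tag{5.1}
$$
The entry $P^U_{uv}$ is the probability that the walk from $u$ first enters $U$ at $v$. For $u,v\in F$, the entry $Q^U_{uv}$ equals $Q^U_{vv}$ times the probability of reaching $v$ before $U$. Both statements follow from the one-step equations of the walk. Since $M\succeq I$, all entries of $Q^U$ and $M^{-1}$ lie in $[0,1]$.

Let $\pi(u,U,\ell)$ be the probability that the walk from $u$ reaches distance $\ell+1$ without previously visiting $U$. This probability bounds each $Q^U_{uv}$ with $\operatorname{dist}(u,v)>\ell$. It also bounds the sum of $P^U_{uv}$ over such $v$.

*Step 2: Choose nested sets.* Put
$$
N=\lceil\log_2(4n)\rceil,\qquad\delta=\frac{\eta}{3nN},\qquad\ell_j=2^{j+1}\lceil\ln(4nN/\delta)\rceil.
$$
Start with $U_0=\mathcal V$, and form $U_{j+1}$ by keeping each node of $U_j$ independently with probability $1/2$. A walk that reaches distance $\ell_j+1$ first visits at least $\ell_j$ distinct nodes. The sets are independent of the walk, so
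$$
\mathbb E\,\pi(u,U_{j+1},\ell_j)\le(1-2^{-j-1})^{\ell_j}\le\frac{\delta}{4nN}.
$$
By Markov's inequality, each of the following properties fails with probability at most $1/4$:
$$
U_N=\emptyset,\qquad\sum_{j<N}2^j|U_j|\le4nN,\qquad\max_{u,\ j<N}\pi(u,U_{j+1},\ell_j)\le\delta.
$$
Some choice therefore satisfies all three. The nodes select the first such choice in a fixed order.

*Step 3: Truncate.* Let $Z_j=(M^{-1})_{U_jU_j}$. Restricting (5.1) with $U=U_{j+1}$ to $U_j$ gives
$$
Z_j=Q_j+P_jZ_{j+1}P_j^\top.
$$
Obtain $\tilde Q_j$ and $\tilde P_j$ by deleting the entries at distance greater than $\ell_j$. Define $\tilde Z_j$ by the same recursion with these matrices.

Each deleted entry of $Q_j$ is at most $\delta$. The rows of $P_j$ are nonnegative, sum to at most one, and lose mass at most $\delta$. Hence the entrywise error increases by at most $3\delta$ per level. It follows that $\|\tilde Z_0-M^{-1}\|_{\rm op}\le3nN\delta=\eta$.

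*Step 4: Count messages.* Starting from $Y_0=Y$, compute $Y_{j+1}=\tilde P_j^\top Y_j$. Then compute $X_j=\tilde Q_jY_j+\tilde P_jX_{j+1}$ in reverse order. The result is $X_0=\tilde Z_0Y$. By Lemma 5.1, the number of messages is
$$
O\Big(\log n\sum_{j<N}|U_j|\,\ell_j\Big)=O(n\log^2n\,\log(n/\eta)).\qquad∎
$$

**Remark 5.3 (Source of the Difficulty).** Given good resistances, Lemma 4.1 and Proposition 5.2 solve (1.1) with $\tilde O(n)$ messages and no probes. An argument that tracks only the spans of the nodes' vectors therefore cannot prove the bounds of Section 3. Those bounds measure the cost of finding the coefficients.

## 6 Convergence Theory

### 6.1 Main Result

**Theorem 6.1 (Topology-Independent Proximal Step).** On every connected graph, SketchProx uses $144n$ probes and
$$
O\big(n\log^2n\,\log^2(n/\varepsilon)\big)
$$
messages. With probability at least $1-2e^{-n/2}$, its output satisfies $H(\hat x)-H(x^*)\le\varepsilon^2/2$ and $\|\hat x-x^*\|\le\varepsilon$.

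Given a shared seed, the board can be replaced by $O((n+n^3/d)\log(n/\varepsilon))$ further messages of $d$ real numbers each. Thus, for $d\ge n^2$, the displayed bound covers all communication.

*Proof.* *Step 1: Control the sketch.* Restricted to the row space of $Y$, the map $\Gamma^\top$ is a standard Gaussian matrix with $144n$ rows and at most $n$ columns. Its singular values lie in $[10\sqrt n,14\sqrt n]$ with probability at least $1-2e^{-n/2}$ (Davidson and Szarek, 2001, Theorem II.13). On this event, $K\preceq\hat K\preceq2K$.

*Step 2: Control the gradient error.* Let $B$ be the incidence matrix, so that $\|B\|_{\rm op}^2\le n$. Write $x=x(r^{(t)})$, and note that $\|x\|\le1$. By (4.1) and Cauchy–Schwarz,
$$
\|g^{(t)}-\nabla\Phi(r^{(t)})\|_1\le\frac{\|B(\tilde x-x)\|\,\|B(\tilde x+x)\|}{2\rho^2}\le\frac{3n\eta}{2\rho^2}\le\rho^2.
$$
The inner product of this error with the difference of any two points of $\mathcal R$ is therefore at most $\rho$.

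*Step 3: Establish the contraction.* Let $r^*$ minimize $\Phi$ over $\mathcal R$. Abbreviate $r=r^{(t)}$ and $r^+=r^{(t+1)}$. Lemma 4.2 gives
$$
\begin{aligned}
\Phi(r^+)&\le\Phi(r)+\langle\nabla\Phi(r),r^+-r\rangle+D_h(r^+,r),\\
\Phi(r^*)&\ge\Phi(r)+\langle\nabla\Phi(r),r^*-r\rangle+\tfrac12D_h(r^*,r).
\end{aligned}
$$
The optimality condition for $r^+$ gives
$$
\langle g^{(t)},r^+-r^*\rangle\le D_h(r^*,r)-D_h(r^*,r^+)-D_h(r^+,r).
$$
Combining these three inequalities with Step 2, we obtain
$$
\Phi(r^+)-\Phi(r^*)+D_h(r^*,r^+)\le\tfrac12D_h(r^*,r)+\rho. \tag{6.1}
$$

*Step 4: Bound the final error.* We have $0\le h\le\frac12\operatorname{tr}\hat K\le1$. The entries of $-\nabla h(\mathbf 1)$ are the edge energies of the sketched problem. They are nonnegative and sum to at most $h(\mathbf 1)$. Hence $D_h(r^*,\mathbf 1)\le2/\rho$.

Iterating (6.1) gives $\Phi(r^{(T)})-\Phi(r^*)\le3\rho$. By Lemma 4.1,
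$$
H(x(r^{(T)}))-H(x^*)\le(m+3)\rho.
$$
The function $H$ is $(3+2m)$-Lipschitz on the ball of radius two, so the last solve adds at most $(m+3)\rho$. The total is at most $\varepsilon^2/2$. Strong convexity gives the distance bound.

*Step 5: Count messages.* There are $T+1=O(\log(n/\varepsilon))$ solves, each covered by Proposition 5.2. The edge lengths cost $O(n\log n)$ messages per iteration, by Lemma 5.1 with $\ell=1$.

The only scalars used from the board are the $144n^2$ entries of $Y\Gamma$ and $m$ lengths per iteration. Each such batch can be collected and broadcast on a spanning tree with $O(n\lceil n^2/d\rceil)$ messages. ∎

### 6.2 General Losses

**Corollary 6.2 (Linear Convergence for the Network Lasso).** Let each $f_i$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$, and let $d\ge n^2$. On every connected graph, nodes with a shared seed can minimize $\sum_if_i(x_i)+G(x)$ to objective error $\varepsilon$, with probability at least $2/3$, using $\tilde O(n\sqrt\kappa)$ messages in total. The hidden factors are polylogarithmic in $n$, $1/\varepsilon$, $L$, $1/\mu$, the largest weight and $\max_i\|\nabla f_i(0)\|$.

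*Proof.* Run the accelerated proximal gradient method from zero. Its gradient and momentum steps are local. Suppose that each proximal objective $\frac L2\|x-y\|^2+G(x)$ is minimized to within $\delta$. By Schmidt et al. (2011, Proposition 4), the objective gaps satisfy
$$
\Delta_t=O\big((1-\kappa^{-1/2})^t\Delta_0+\kappa^2\delta\big).
$$
Thus $N=\tilde O(\sqrt\kappa)$ iterations suffice when $\delta$ is a small multiple of $\varepsilon/\kappa^2$.

Together with strong convexity, this estimate bounds every proximal input by a polynomial in the listed parameters. After rescaling, Theorem 6.1 therefore performs each step with $\tilde O(n)$ messages. Repeat each step $O(\log(2N))$ times with fresh probes, and keep the output with the smallest proximal objective, evaluated by Lemma 5.1. A union bound completes the proof. ∎

## 7 Conclusion and Future Work

For the network lasso, methods built from the operations of RandomEdge and ADMM need $\Theta(n^2)$ messages on the worst topology at inverse-polynomial accuracy. A sketch of size $O(n)$ lowers this to $\tilde O(n)$ on every topology, and a sketch of size $n/40$ does not.

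Three limitations remain. First, the lower bounds concern linear-message protocols, and we do not prove them for arbitrary bit encodings. Second, SketchProx assumes exact real arithmetic and unrestricted local computation, and its scalar traffic is negligible only when $d$ is roughly $n^2$ or larger. Third, the optimal exponent for paths without probes is open. Theorem 3.6 and central collection place it between $4/3$ and $2$.
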